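\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dist}{\operatorname{dist}}

\newdefinition{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Continuous extrapolation of stable random fields with arbitrary stability index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $\alpha\in(1,2]$, the linear predictor of an $\alpha$-stable random field whose error has the least scale is known to be unique, exact and continuous. For $\alpha\le 1$, it can be non-unique and discontinuous. We determine how much accuracy has to be given up to restore continuity. For $\alpha\in(0,1]$, every stochastically continuous $\alpha$-stable field on $\R^d$ has an exact and continuous linear predictor whose error scale is everywhere within the factor $(1+\varepsilon)(d+1)^{1/\alpha-1}$ of the least one, whatever the number $n$ of observations. The constant $(d+1)^{1/\alpha-1}$ cannot be lowered, even for moving averages with a smooth, compactly supported kernel. If continuity in the observation sites is required as well, the best constant is $(n+1)^{1/\alpha-1}$. It is approached by predictors which solve a strictly convex problem and are unique, exact and continuous for all $\alpha\in(0,2]$.
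\end{abstract}

\end{frontmatter}

\section{Introduction}

Spatial data such as storm losses or rainfall amounts often contain values far too large for a Gaussian model. Stable random fields can accommodate them. Their tails grow heavier as the stability index $\alpha\in(0,2]$ decreases, and for $\alpha\le1$ even the mean is lost. Whatever $\alpha$ is, a map drawn from such data should reproduce the observations, be nearly as accurate as possible, and have no jumps created by the method.

We ask whether these three demands can be met by a linear predictor
\begin{equation}\label{eq:pred}
\widehat{X(t)}=\sum_{i=1}^n\lambda_i(t)X(t_i),\quad t\in\R^d,
\end{equation}
of an $\alpha$-stable field $X$ observed at $t_1,\ldots,t_n$. Accuracy is measured by the scale parameter of the error $\widehat{X(t)}-X(t)$. Weights that minimize it define a \emph{Least Scale Linear (LSL) predictor}. For $\alpha=2$ this is simple kriging, and for stable time series the criterion goes back to \cite{CS84,CB85}.

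Karcher, Shmileva and Spodarev \cite[Theorem~8]{KSS} proved that for $\alpha\in(1,2]$ the LSL predictor exists and is unique and exact. They also proved its continuity when $X$ is stochastically continuous and the sample is full-dimensional, and they posed the case $\alpha\le1$ as an open problem. Spodarev, Shmileva and Roth \cite[Section~4.4]{SSR} showed that in this case LSL predictors exist but need not be unique. They singled out a ``best'' one, which is exact but can be discontinuous. Later work on fields without moments \cite{DMS,MS,MSS} replaces the scale by criteria based on excursion sets. To our knowledge, it has remained open how close a continuous predictor can come to the least scale when $\alpha<1$.

We answer this question with two methods, each accompanied by a matching lower bound. For $\alpha\le 1$, the first method loses at most the factor $(1+\varepsilon)(d+1)^{1/\alpha-1}$, independently of $n$, and its weights inherit the H\"older exponent of the field. No continuous predictor can guarantee a factor below $(d+1)^{1/\alpha-1}$, even within the class of moving averages. The second method extends existence, uniqueness, exactness and continuity to all $\alpha\in(0,2]$ and contains the LSL predictor for $\alpha>1$ as a special case. It is continuous in the observation sites too. For $\alpha\le1$ its factor can be taken arbitrarily close to $(n+1)^{1/\alpha-1}$, which is optimal under this stronger requirement for every $n$ and $d$.

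In terms of kernel functions, the task is to choose near-best approximations in $L^\alpha$ continuously; see \cite{ART} for a survey of such selections. In normed spaces, hence for $\alpha\ge1$, it is classical that any factor above $1$ can be achieved, cf.~\cite{Alb}. Brown and Lucier \cite{BL} showed that best $L^1$ approximations by polynomials are near-best in $L^\alpha$ for $\alpha<1$. Our upper bounds use known tools. The first method is a Whitney-type partition of unity. The factor $k^{1/\alpha-1}$ caused by $k$ overlapping sets also appears in B\'ima's estimates for Lipschitz extensions \cite{Bim}, and the shifted grids that keep $k$ down to $d+1$ follow Chan \cite{Cha}. The second method uses the change of density of Lewis \cite{Lew}. The main new ingredients are the two lower bounds and the realization of the first one by stationary fields.

Section~\ref{sec:prel} fixes the notation and collects three lemmas. Section~\ref{sec:methods} introduces the two predictors and states their properties and optimality. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:disc} lists what remains open. All lemmas and theorems are proved in the Appendix.

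\section{Preliminaries}\label{sec:prel}

Our reference for stable laws and integrals is \cite{ST94}. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $t^{(l)}$ for the coordinates of a point $t$, $\mathbf e_j$ for the unit vectors, and $\mathbb S^n$ for the unit sphere of $\R^{n+1}$.

Let $0<\alpha\le2$, and let $M$ be an $\alpha$-stable random measure on a space $E$ with control measure $m$ and arbitrary skewness. All fields in this paper have the form
\begin{equation}\label{eq:field}
X(t)=\int_E f_t(x)\,M(dx),\quad t\in\R^d,
\end{equation}
with $f_t\in L^\alpha(E,m)$ and the usual logarithmic integrability condition if $\alpha=1$. Symmetric $\alpha$-stable is abbreviated to $S\alpha S$. The integral is linear in the kernel, and $Y=\int f\,dM$ has the scale parameter
\[
\sigma_Y=\|f\|:=\Big(\int_E|f|^\alpha\,dm\Big)^{1/\alpha},\qquad\text{that is,}\qquad |\mathbb E e^{i\theta Y}|=e^{-|\theta|^\alpha\|f\|^\alpha}.
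\]
Hence stochastic continuity of $X$ implies that $t\mapsto f_t$ is continuous in $L^\alpha(E,m)$. For $S\alpha S$ fields the converse holds too. Throughout, $a:=\min\{\alpha,1\}$, so that
\begin{equation}\label{eq:tri}
\|f+g\|^a\le\|f\|^a+\|g\|^a .
\end{equation}

The sample $(X(t_1),\ldots,X(t_n))^\T$ is \emph{full-dimensional} if $f_{t_1},\ldots,f_{t_n}$ are linearly independent, cf.~\cite[Lemma~2]{KSS}. We only consider such samples. For $\lambda\in\R^n$ put $v_\lambda=\sum_i\lambda_if_{t_i}$. By compactness of the sphere,
\begin{equation}\label{eq:c0}
\|v_\lambda\|\ge c_*|\lambda|,\qquad\text{where } c_*:=\min_{|\mu|=1}\|v_\mu\|>0 .
\end{equation}

\begin{dfn}[Least scale]
The \emph{least scale} at $t$ is $\sigma^*(t)=\min_{\lambda\in\R^n}\|f_t-v_\lambda\|$. The minimizers are the \emph{LSL weights} at $t$.
\end{dfn}

The minimum is attained because of \eqref{eq:tri} and \eqref{eq:c0}. Moreover, \eqref{eq:tri} gives
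\begin{equation}\label{eq:sigma}
|\sigma^*(s)^a-\sigma^*(t)^a|\le\|f_s-f_t\|^a .
\end{equation}

\begin{dfn}[$K$-optimality]
The predictor \eqref{eq:pred} is \emph{$K$-optimal} if
\[
\sigma_{\widehat{X(t)}-X(t)}=\|f_t-v_{\lambda(t)}\|\le K\sigma^*(t)\quad\text{for all }t\in\R^d .
\]
It is \emph{exact} if $\widehat{X(t_i)}=X(t_i)$ almost surely for $i=1,\ldots,n$.
\end{dfn}

The $1$-optimal predictors are the LSL predictors. For $S\alpha S$ fields, $K$-optimality says that each quantile of the absolute error is at most $K$ times that of any other linear predictor.

\begin{dfn}[Continuity]
For fixed $t_1,\ldots,t_n$, a predictor is \emph{continuous} if $t\mapsto\lambda(t)$ is continuous on $\R^d$. Let $\mathcal T$ be the set of tuples $(t_0,t_1,\ldots,t_n)$ for which the sample at $t_1,\ldots,t_n$ is full-dimensional. A predictor is \emph{jointly continuous} if its weights for $X(t_0)$ are defined and continuous on $\mathcal T$. In that case, $K$-optimality refers to all tuples in $\mathcal T$.
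\end{dfn}

\begin{lem}[Near-optimal weights]\label{lem:near}
If $\|f_t-v_\lambda\|\le K\sigma^*(t)$ and $\|f_s-v_\mu\|\le K\sigma^*(s)$, then
\[
|\mu-\lambda|\le C\big(\sigma^*(t)+\|f_s-f_t\|\big),
\]
where $C$ depends only on $K$, $\alpha$ and $c_*$. Every $K$-optimal predictor is exact.
\end{lem}

The next lemma is known. It is due to Lewis \cite{Lew} for $\alpha\ge1$ and to Schechtman and Zvavitch \cite{SZ} for $\alpha<1$; see also \cite{WY} for comparisons of the type \eqref{eq:compare}. We include a short proof by the contraction argument of Cohen and Peng \cite{CP}, since this argument is needed again for continuity.

\begin{lem}[Change of density]\label{lem:lewis}
Let $F:E\to\R^{n+1}$ have linearly independent components in $L^\alpha(E,m)$. There is exactly one symmetric positive definite matrix $\Sigma$ with
\begin{equation}\label{eq:lewis}
\Sigma=\int_{\{F\ne0\}}FF^\T\,(F^\T\Sigma^{-1}F)^{\alpha/2-1}\,dm .
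\end{equation}
For $q\in[\alpha,2]$ and $c\in\R^{n+1}$, the quantity
\[
N_q(c):=\Big(\int_{\{F\neq0\}}|\langle c,F\rangle|^q\,(F^\T\Sigma^{-1}F)^{(\alpha-q)/2}\,dm\Big)^{1/q}
\]
satisfies
\begin{equation}\label{eq:compare}
N_q(c)\le\|\langle c,F\rangle\|\le(n+1)^{1/\alpha-1/q}N_q(c).
\end{equation}
\end{lem}

For $b\in\R^k$ put $b^{(0)}=1-\sum_{l=1}^kb^{(l)}$, and let $\Delta_k=\{b\in\R^k:b^{(0)},\ldots,b^{(k)}\ge0\}$. Both lower bounds rest on the following standard consequence of Brouwer's fixed point theorem, a relative of the lemma in \cite{KKM}.

\begin{lem}[Equal shares]\label{lem:brouwer}
Let $z_0,\ldots,z_k:\Delta_k\to\R$ be continuous with $\sum_lz_l=1$. Suppose that $z_l(b)<1/(k+1)$ whenever $b^{(l)}=0$. Then $z_0(b)=\cdots=z_k(b)=1/(k+1)$ for some $b\in\Delta_k$.
\end{lem}

\section{Extrapolation methods}\label{sec:methods}

From now on, $X$ is a stochastically continuous field of the form \eqref{eq:field}. Section~\ref{sec:PLSL} treats fixed observation sites, and Section~\ref{sec:RLSL} allows them to move.

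\subsection{Patched Least Scale Linear (PLSL) predictor}\label{sec:PLSL}

LSL weights computed at a location with $\sigma^*>0$ remain nearly optimal close to it. We join such local choices by a partition of unity. For $\alpha<1$, averaging $k$ of them can inflate the error scale by the factor $k^{1/\alpha-1}$, so the overlap has to be as small as possible.

Fix $\varepsilon>0$, define $\delta>0$ by $1+2\delta^a=(1+\varepsilon)^a$, and let $U=\{t:\sigma^*(t)>0\}$. This set is open by \eqref{eq:sigma}. For $j=0,\ldots,d$, the \emph{grid} $j$ consists of the cubes
\[
\frac{j}{2d+1}(1,\ldots,1)^\T+2^{-k}\big(z+[0,1)^d\big),\quad z\in\Z^d,\quad k=0,1,2,\ldots,
\]
and $k$ is called the \emph{level} of the cube. A cube $Q$ is \emph{admissible} if $Q\subset U$ and
\[
\omega(Q):=\sup_{s,s'\in Q}\|f_s-f_{s'}\|\le\delta\inf_{s\in Q}\sigma^*(s).
\]
Let $\mathcal Q$ be the family of admissible cubes which are not contained in a larger admissible cube of the same grid. Each point belongs to at most $d+1$ members of $\mathcal Q$.

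For $Q\in\mathcal Q$, let $\lambda_Q$ be a vector of LSL weights at the centre of $Q$, say the lexicographically smallest. Put $\psi_Q(t)=\dist(t,\R^d\setminus Q)$. The \emph{Patched Least Scale Linear (PLSL) predictor} has the weights
\begin{equation}\label{eq:PLSL}
\lambda(t)=\frac1{\Psi(t)}\sum_{Q\in\mathcal Q}\psi_Q(t)\lambda_Q,\qquad \Psi(t)=\sum_{Q\in\mathcal Q}\psi_Q(t),\qquad t\in U.
\end{equation}
For $t\notin U$, $\lambda(t)$ is the unique solution of $v_\lambda=f_t$.

\subsubsection{Properties of the PLSL predictor}

\begin{thm}\label{th:PLSL}
Let $0<\alpha\le2$ and $\varepsilon>0$.
\begin{enumerate}
\item The PLSL predictor is well defined, exact and $(1+\varepsilon)(d+1)^{1/a-1}$-optimal.
\item It is continuous.
\item Let $0<H\le1$. If $\sigma_{X(s)-X(t)}=O(|s-t|^H)$ uniformly on each bounded set, then also $|\lambda(s)-\lambda(t)|=O(|s-t|^H)$ uniformly on each bounded set.
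\end{enumerate}
\end{thm}

The construction does not use $H$, so the weights adapt to the regularity of the field. For $\alpha<1$, the dependence of the factor on $d$ is unavoidable.

\begin{thm}\label{th:lower1}
Let $0<\alpha<1$, $d\ge1$ and $K<(d+1)^{1/\alpha-1}$. There is an $S\alpha S$ moving average
\[
X(t)=\int_{\R^d}f(t-x)\,M(dx),\quad t\in\R^d,
\]
with Lebesgue control measure and an infinitely differentiable, compactly supported kernel $f$, which has the following property. For every sufficiently large $n$, there is a full-dimensional sample of size $n$ that admits no continuous $K$-optimal linear predictor.
\end{thm}

In particular, for $\alpha<1$ no factor works for all $d$ and $n$ at once.

\subsection{Reweighted Least Scale Linear (RLSL) predictor}\label{sec:RLSL}

The PLSL predictor depends on a choice of grids, and for $\alpha<1$ it requires solutions of non-convex problems. Our second method avoids both. It replaces the scale by the norm $N_q$ of Lemma~\ref{lem:lewis}.

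Fix $q\in(1,2]$ with $q\ge\alpha$. For $(t_0,\ldots,t_n)\in\mathcal T$, let $F=(f_{t_0},f_{t_1},\ldots,f_{t_n})^\T$. If the components of $F$ are linearly independent, the weights of the \emph{Reweighted Least Scale Linear (RLSL) predictor} of $X(t_0)$ are defined by
\begin{equation}\label{eq:RLSL}
N_q(1,-\lambda)^q=\int_{\{F\ne0\}}\Big|f_{t_0}-\sum_{i=1}^n\lambda_if_{t_i}\Big|^q(F^\T\Sigma^{-1}F)^{(\alpha-q)/2}\,dm\ \to\ \min_{\lambda\in\R^n},
\end{equation}
with $\Sigma$ from \eqref{eq:lewis}. Otherwise they are defined by $v_\lambda=f_{t_0}$.

\subsubsection{Properties of the RLSL predictor}

\begin{thm}\label{th:RLSL}
Let $0<\alpha\le2$, $q\in(1,2]$ and $q\ge\alpha$.
\begin{enumerate}
\item The RLSL weights exist, are unique, and depend only on the law of $(X(t_0),\ldots,X(t_n))^\T$.
\item The RLSL predictor is exact and $(n+1)^{1/\alpha-1/q}$-optimal.
\item It is jointly continuous.
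\end{enumerate}
\end{thm}

\begin{remark}
For $\alpha>1$ and $q=\alpha$, problem \eqref{eq:RLSL} is the LSL problem. Theorem~\ref{th:RLSL} then recovers \cite[Theorem~8]{KSS}, with joint continuity in place of continuity. For $q=2$ and any $\alpha$, we have $N_2(c)^2=c^\T\Sigma c$. The weights then solve the positive definite linear system $\sum_{j=1}^n\Sigma_{ij}\lambda_j=\Sigma_{i0}$, $i=1,\ldots,n$, as in simple kriging.
\end{remark}

For $\alpha\le1$, the factor in Theorem~\ref{th:RLSL} tends to $(n+1)^{1/\alpha-1}$ as $q\downarrow1$. This limit cannot be improved, even on the line.

\begin{thm}\label{th:lower2}
Let $0<\alpha<1$ and $n,d\ge1$. There is a stochastically continuous $S\alpha S$ field on $\R^d$ for which every jointly continuous linear predictor satisfies
\[
\sigma_{\widehat{X(t_0)}-X(t_0)}\ge(n+1)^{1/\alpha-1}\sigma^*(t_0)>0
\]
at some $(t_0,\ldots,t_n)\in\mathcal T$. If $n\le d$, the $S\alpha S$ L\'evy sheet, with kernels $f_t=\mathbf 1_{[0,t^{(1)}]\times\cdots\times[0,t^{(d)}]}$ and Lebesgue control measure, is such a field.
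\end{thm}

Theorems~\ref{th:PLSL}--\ref{th:lower2} together give the exact cost of continuity. For $\alpha=1$, the lower bound $K\ge1$ is trivial.

\begin{cor}\label{cor:main}
Let $0<\alpha\le1$ and $d\ge1$, and consider all stochastically continuous fields \eqref{eq:field} on $\R^d$.
\begin{enumerate}
\item The infimum of those $K$ for which every field and every full-dimensional sample admit a continuous $K$-optimal linear predictor equals $(d+1)^{1/\alpha-1}$.
\item For each $n$, the infimum of those $K$ for which every field admits a jointly continuous $K$-optimal linear predictor from $n$ observations equals $(n+1)^{1/\alpha-1}$.
\end{enumerate}
\end{cor}

\section{An explicit example}\label{sec:example}

As in \cite[Example~1]{KSS}, let $X(t)=M([0,t])$ be the $S\alpha S$ L\'evy motion, observed at $t_1=1$. For $t\in[0,1]$, the error of the weight $\lambda$ satisfies
\[
\sigma^\alpha_{\lambda X(1)-X(t)}=t|1-\lambda|^\alpha+(1-t)|\lambda|^\alpha .
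\]
Let $\alpha\le1$. Since $|1-\lambda|^\alpha+|\lambda|^\alpha\ge1$, we have $\sigma^*(t)^\alpha=\min\{t,1-t\}$. The only LSL weight is $0$ for $t<1/2$ and $1$ for $t>1/2$. Thus no LSL predictor is continuous, and for $\alpha=1$ the infima in Corollary~\ref{cor:main} are not attained.

A continuous $K$-optimal weight runs from $\lambda(0)=0$ to $\lambda(1)=1$. Where it equals $1/2$, the error has scale $1/2$, while $\sigma^*\le2^{-1/\alpha}$. Hence $K\ge2^{1/\alpha-1}$. This elementary argument is the one-dimensional prototype of both lower bounds.

For $0<t<1$, the function $F$ takes the value $F_1=(1,1)^\T$ on a set of measure $t$ and the value $F_2=(0,1)^\T$ on a set of measure $1-t$. Substitution shows that $\Sigma=t^{2/\alpha}F_1F_1^\T+(1-t)^{2/\alpha}F_2F_2^\T$ solves \eqref{eq:lewis}. The objective in \eqref{eq:RLSL} becomes $t^{q/\alpha}|1-\lambda|^q+(1-t)^{q/\alpha}|\lambda|^q$, so the RLSL weight is
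\[
\lambda(t)=\frac{t^\nu}{t^\nu+(1-t)^\nu},\qquad \nu=\frac{q}{\alpha(q-1)} .
\]
The jump at $t=1/2$ is replaced by a smooth transition, which becomes steeper as $q\downarrow1$.

\section{Discussion and open problems}\label{sec:disc}

The two predictors serve different purposes. For a fixed network of sites, the guarantee of the PLSL predictor does not deteriorate with the amount of data. For instance, its factor is $3(1+\varepsilon)$ for every planar field with $\alpha=1/2$. The RLSL predictor is easier to compute: $\Sigma$ is the limit of a geometrically convergent iteration, and \eqref{eq:RLSL} is a convex problem. Its factor grows with $n$ when $\alpha<1$, but by Theorem~\ref{th:lower2} the same is true of every method that responds continuously to displacements of the sites.

For fixed sites and $\alpha<1$, the better of the two methods achieves any factor above $(\min\{n,d\}+1)^{1/\alpha-1}$. This is sharp for $n=1$ by Section~\ref{sec:example}, and for $n$ sufficiently large in the sense of Theorem~\ref{th:lower1}. We do not determine the best constant for every fixed pair $(n,d)$. Nor do we know whether the infima in Corollary~\ref{cor:main} are attained for $\alpha<1$. Finally, our lower bounds concern linear predictors only, and it would be interesting to have nonlinear analogues.

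\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
By \eqref{eq:tri}, \eqref{eq:c0} and \eqref{eq:sigma},
\[
c_*^a|\mu-\lambda|^a\le K^a\sigma^*(s)^a+\|f_s-f_t\|^a+K^a\sigma^*(t)^a\le 2K^a\sigma^*(t)^a+(1+K^a)\|f_s-f_t\|^a .
\]
This gives the estimate. Exactness holds because $\sigma^*(t_i)=0$ forces $v_{\lambda(t_i)}=f_{t_i}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
Order symmetric matrices as quadratic forms. Thompson's metric
\[
D(A,B)=\min\{r\ge0:e^{-r}B\le A\le e^rB\}
\]
on the positive definite matrices is complete and induces the usual topology \cite{Tho}. Let $\Phi_F(A)$ be the right-hand side of \eqref{eq:lewis} with $A$ in place of $\Sigma$. The integrand is $O(|F|^\alpha)$, and $\Phi_F(A)$ is positive definite by linear independence.

If $A\le e^rB$, then $A^{-1}\ge e^{-r}B^{-1}$. As $\alpha/2-1\le0$, this gives $\Phi_F(A)\le e^{r(1-\alpha/2)}\Phi_F(B)$. Therefore
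\begin{equation}\label{eq:contr}
D(\Phi_F(A),\Phi_F(B))\le(1-\alpha/2)\,D(A,B),
\end{equation}
and Banach's fixed point theorem yields a unique solution $\Sigma$.

On $\{F\neq0\}$, put $\rho=(F^\T\Sigma^{-1}F)^{1/2}$, $d\tilde m=\rho^\alpha dm$ and $h=\langle c,F\rangle/\rho$. Multiplying \eqref{eq:lewis} by $\Sigma^{-1}$ and taking traces shows that $\tilde m$ has total mass $n+1$. Write $\|\cdot\|_p$ for the (quasi-)norm of $L^p(\tilde m)$. Then
\[
\|h\|_q=N_q(c),\qquad\|h\|_\alpha=\|\langle c,F\rangle\|,\qquad\|h\|_2^2=c^\T\Sigma c .
\]
The second inequality in \eqref{eq:compare} is now H\"older's inequality. The Cauchy--Schwarz inequality gives $h^2\le c^\T\Sigma c$, so
\[
\|h\|_\infty^2\le\|h\|_2^2\le\|h\|_\infty^{2-\alpha}\|h\|_\alpha^\alpha .
\]
Hence $\|h\|_\infty\le\|h\|_\alpha$ and $\|h\|_q^q\le\|h\|_\infty^{q-\alpha}\|h\|_\alpha^\alpha\le\|h\|_\alpha^q$. This is the first inequality.
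\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:brouwer}]
Put $u_l=\max\{1/(k+1)-z_l,0\}$ and $u=\sum_lu_l$. The continuous self-map of $\Delta_k$ given by $b^{(l)}\mapsto(b^{(l)}+u_l(b))/(1+u(b))$, $l=0,\ldots,k$, has a fixed point $b$. There $u(b)b^{(l)}=u_l(b)$ for all $l$. Choose $l$ with $z_l(b)\ge1/(k+1)$. Then $u_l(b)=0$, and $b^{(l)}>0$ by hypothesis. Hence $u(b)=0$. So all $z_l(b)$ are at least $1/(k+1)$, and their sum is $1$.
\end{proof}

\subsection{Proofs for the PLSL predictor}

\begin{proof}[Proof of Theorem~\ref{th:PLSL}]
We start with two observations. Let $\delta'=\delta(1+\delta^a)^{-1/a}$ and $t\in U$. The first is
\begin{equation}\label{eq:adm}
t\in Q\ \text{ and }\ \omega(Q)\le\delta'\sigma^*(t)\quad\Longrightarrow\quad Q\text{ is admissible.}
\end{equation}
Indeed, for $s\in Q$, \eqref{eq:sigma} gives $\sigma^*(s)^a\ge\sigma^*(t)^a/(1+\delta^a)>0$. Thus $\delta\sigma^*(s)\ge\delta'\sigma^*(t)\ge\omega(Q)$.

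The second is
\begin{equation}\label{eq:pad}
\text{all $d+1$ cubes of level $k$ containing $t$ are admissible}\quad\Longrightarrow\quad\Psi(t)\ge\frac{2^{-k}}{4d+2}.
\end{equation}
The faces of the level-$k$ cubes of grid $j$ lie in the hyperplanes $x^{(l)}\in j/(2d+1)+2^{-k}\Z$. For $j\ne j'$, the odd number $2d+1$ does not divide $2^k(j-j')$. So parallel hyperplanes of different grids are at least $2^{-k}/(2d+1)$ apart. For each of the $d$ directions, at most one grid therefore has such a hyperplane at distance less than $2^{-k}/(4d+2)$ from $t$. Since there are $d+1$ grids, one of them has none. Its level-$k$ cube containing $t$ lies in a member of $\mathcal Q$, and \eqref{eq:pad} follows.

1. Let $B\subset U$ be a closed ball. Then $\min_B\sigma^*>0$, and $t\mapsto f_t$ is uniformly continuous on bounded sets. By \eqref{eq:adm}, there is a $k$ such that all cubes of level $k$ meeting $B$ are admissible. By \eqref{eq:pad}, $\Psi>0$ on $B$. So \eqref{eq:PLSL} is well defined.

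Let $t\in Q\in\mathcal Q$, and let $s$ be the centre of $Q$. By \eqref{eq:tri} and \eqref{eq:sigma},
\begin{equation}\label{eq:local}
\|f_t-v_{\lambda_Q}\|^a\le\omega(Q)^a+\sigma^*(s)^a\le(1+2\delta^a)\sigma^*(t)^a=(1+\varepsilon)^a\sigma^*(t)^a .
\end{equation}
For $t\in U$, the numbers $\theta_Q=\psi_Q(t)/\Psi(t)$ sum to $1$, and at most $d+1$ of them are non-zero. By \eqref{eq:tri} and concavity,
\[
\|f_t-v_{\lambda(t)}\|^a\le(1+\varepsilon)^a\sigma^*(t)^a\sum_Q\theta_Q^a\le(1+\varepsilon)^a(d+1)^{1-a}\sigma^*(t)^a .
\]
For $t\notin U$ the error vanishes. Exactness follows from Lemma~\ref{lem:near}.

2. With $B$ and $k$ as above, every member of $\mathcal Q$ meeting $B$ has level at most $k$, by maximality. So the sums in \eqref{eq:PLSL} are finite on $B$, and $\lambda$ is continuous on $U$. If $t\notin U$, Lemma~\ref{lem:near} gives $|\lambda(s)-\lambda(t)|\le C\|f_s-f_t\|\to0$ as $s\to t$.

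3. Now let $B$ be any bounded set. The letter $C$ denotes positive constants independent of $s,t\in B$. A cube of level $k$ meeting $B$ satisfies $\omega(Q)\le C2^{-kH}$. For $t\in B\cap U$, take the least $k\ge0$ for which this bound is at most $\delta'\sigma^*(t)$. As $\sigma^*$ is bounded on $B$, we have $2^{-k}\ge\sigma^*(t)^{1/H}/C$. By \eqref{eq:adm} and \eqref{eq:pad},
\begin{equation}\label{eq:Psi}
\Psi(t)\ge\sigma^*(t)^{1/H}/C .
\end{equation}

If $\sigma^*(t)\le|s-t|^H$, Lemma~\ref{lem:near} directly gives $|\lambda(s)-\lambda(t)|\le C|s-t|^H$. So assume $\sigma^*(t)>|s-t|^H$. We have $\sum_Q\psi_Q(s)(\lambda_Q-\lambda(s))=0$, whether or not $s\in U$. Hence
\[
\Psi(t)\big(\lambda(t)-\lambda(s)\big)=\sum_Q\big(\psi_Q(t)-\psi_Q(s)\big)\big(\lambda_Q-\lambda(s)\big).
\]
Only the at most $2d+2$ cubes containing $s$ or $t$ contribute. For these, \eqref{eq:local} and Lemma~\ref{lem:near} show that both $\lambda_Q$ and $\lambda(s)$ lie within $C\sigma^*(t)$ of $\lambda(t)$. Each $\psi_Q$ is $1$-Lipschitz. Using \eqref{eq:Psi} and $1-1/H\le0$, we obtain
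\[
|\lambda(t)-\lambda(s)|\le C|s-t|\,\sigma^*(t)^{1-1/H}\le C|s-t|^H .\qedhere
\]
\end{proof}

For Theorem~\ref{th:lower1}, we build an example in a sequence space and then transfer it to a moving average. Let $0<\alpha<1$ and $\Delta=\Delta_d$. An \emph{$\alpha$-norm} on a real vector space is an absolutely homogeneous function $\|\cdot\|$, positive off the origin, whose $\alpha$-th power is subadditive. On $\R^N$ and $\C^N$ we use $\|u\|^\alpha=\sum_j|u_j|^\alpha$.

Consider a tuple $(y;y_1,\ldots,y_n)$, where the $y_i$ lie in an $\alpha$-normed space and $y$ is a continuous map from $\Delta$ to this space. Its \emph{scale function} is
\[
S(t,c)=\Big\|c_0y(t)+\sum_{i=1}^nc_iy_i\Big\|,\quad t\in\Delta,\ c\in\R^{n+1}.
\]
We call the tuple a \emph{configuration} if $S(t,c)>0$ whenever $c\neq0$. With $V=\operatorname{span}\{y_1,\ldots,y_n\}$, its \emph{loss} is then
\[
\Lambda(y,V)=\inf_{v}\ \max_{t\in\Delta}\frac{\|y(t)-v(t)\|}{\dist(y(t),V)},
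\]
where the infimum runs over all continuous maps $v:\Delta\to V$. The loss is finite and is determined by $S$.

\begin{lem}[Stability of the loss]\label{lem:stab}
Let $S$ be the scale function of a configuration. Suppose that a sequence of tuples with the same $n$, possibly in other spaces, has scale functions $S_k\to S$ uniformly on $\Delta\times\mathbb S^n$. Then these tuples are eventually configurations, and their losses converge to that of the given one.
\end{lem}

\begin{proof}
The function $S$ is continuous and positive on the compact set $\Delta\times\mathbb S^n$. By homogeneity, for each $\eta\in(0,1)$ and all large $k$ we have $(1-\eta)S\le S_k\le(1+\eta)S$ on $\Delta\times\R^{n+1}$. So the losses differ at most by the factor $(1+\eta)/(1-\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower1}]
Put $K_d=(d+1)^{1/\alpha-1}$, and choose $\eta>0$ with $K_d(1+\eta)^{-1/\alpha}>K$.

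\emph{Step 1: a configuration in $\R^N$.} Choose an integer $p\ge1$ such that $\vartheta:=(d/(d+1))^{p/2}$ satisfies $\vartheta K_d<1/(d+1)$. For $s,t\in\Delta$, define
\[
\varphi_s(t)=\Big(\sum_{l=0}^d\sqrt{s^{(l)}t^{(l)}}\Big)^p .
\]
Then $\varphi_t(t)=1$. By the Cauchy--Schwarz inequality, $0\le\varphi_s(t)\le1$ and
\begin{equation}\label{eq:face}
\varphi_s(t)\le(1-s^{(l)})^{p/2}\le\vartheta\quad\text{if } t^{(l)}=0\text{ and }s^{(l)}\ge\frac1{d+1}.
\end{equation}
The functions $\varphi_s$ are polynomials of degree $p$ in the $\sqrt{t^{(l)}}$, so they span a finite-dimensional space. Let $\varphi_{s_1},\ldots,\varphi_{s_r}$ be a basis of it, and let $g(t)\in\R^r$ be the coordinate vector of $\varphi_t$. The map $g$ is continuous.

Add points $s_{r+1},\ldots,s_N\in\Delta$, with $N>r$, so that for each $t\in\Delta$ some $j$ satisfies $\|g(t)-g(s_j)\|^\alpha\le\eta$. Regard $\R^r$ as the first $r$ coordinates of $\R^N$. Define $Tu=\sum_{j=1}^Nu_j\varphi_{s_j}$ for $u\in\R^N$, and let $V_0=\ker T$. Then
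\[
g(t)-V_0=\{u\in\R^N:Tu=\varphi_t\}.
\]
This set does not contain $0$, but it contains $\mathbf e_j+g(t)-g(s_j)$ for every $j$. Hence
\begin{equation}\label{eq:distsmall}
0<\dist(g(t),V_0)\le(1+\eta)^{1/\alpha},\quad t\in\Delta .
\end{equation}

Suppose that a continuous $u:\Delta\to\R^N$ satisfies $Tu(t)=\varphi_t$ and $\|u(t)\|<K_d$ for all $t$. Split $\{1,\ldots,N\}$ into disjoint sets $J_0,\ldots,J_d$ such that $s_j^{(l)}\ge1/(d+1)$ for $j\in J_l$. Put
\[
z_l(t)=\sum_{j\in J_l}u_j(t)\varphi_{s_j}(t),\quad l=0,\ldots,d .
\]
These functions are continuous, and their sum is $\varphi_t(t)=1$. If $t^{(l)}=0$, then \eqref{eq:face} gives
\[
|z_l(t)|\le\vartheta\sum_j|u_j(t)|\le\vartheta\|u(t)\|<\frac1{d+1}.
\]
By Lemma~\ref{lem:brouwer}, all $z_l(t)$ equal $1/(d+1)$ at some $t\in\Delta$. At this point,
\[
\|u(t)\|^\alpha=\sum_{l=0}^d\sum_{j\in J_l}|u_j(t)|^\alpha\ge\sum_{l=0}^d|z_l(t)|^\alpha=(d+1)^{1-\alpha}=K_d^\alpha ,
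\]
a contradiction. Together with \eqref{eq:distsmall}, this proves $\Lambda(g,V_0)\ge K_d(1+\eta)^{-1/\alpha}>K$.

\emph{Step 2: a configuration on a torus.} By the Stone--Weierstrass theorem and Lemma~\ref{lem:stab}, there is a trigonometric polynomial
\[
\tilde g(t)=\operatorname{Re}\sum_{k=1}^{N'}b_ke^{i\langle\zeta_k,t\rangle},\qquad b_k\in\C^N,\ \zeta_k\in\R^d,
\]
which avoids $V_0$ on $\Delta$ and satisfies $\Lambda(\tilde g,V_0)>K$. After a small perturbation, $\zeta_1,\ldots,\zeta_{N'}$ are linearly independent over $\Q$, since each of them in turn only has to avoid a countable set.

Define the real-linear map $A:\C^{N'}\to\R^N$ by $Aw=\operatorname{Re}\sum_kb_kw_k$. Multiplying $\tilde g$ by a positive constant does not change the loss. We may therefore assume that $\|Aw\|\le\|w\|$ for all $w$, and that all coordinates of $Aw$ lie in $[-1/2,1/2]$ when all $|w_k|=1$.

Let $R=N'+N$. Regard $Y=\C^{N'}\times\C^N$ as a real vector space, and let $\mathbb T\subset Y$ be the torus on which all $R$ coordinates have modulus $1$. Define
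\[
P(w,z)=Aw+\operatorname{Im}z,\qquad V=P^{-1}(V_0),\qquad h(t)=\big(e^{i\langle\zeta_1,t\rangle},\ldots,e^{i\langle\zeta_{N'},t\rangle},1,\ldots,1\big).
\]
Then $Ph(t)=\tilde g(t)$, and hence $h(t)-V=P^{-1}(\tilde g(t)-V_0)$. We have $\|Py\|\le\|y\|$ for all $y\in Y$, and each $u\in\R^N$ has the preimage $(0,iu)$ of the same $\alpha$-norm. So $\dist(h(t),V)=\dist(\tilde g(t),V_0)>0$. If $v:\Delta\to V$ is continuous, then so is $Pv:\Delta\to V_0$, and $\|\tilde g(t)-Pv(t)\|\le\|h(t)-v(t)\|$. It follows that
\[
\Lambda(h,V)\ge\Lambda(\tilde g,V_0)>K .
\]

We claim that the real span $W$ of $V\cap\mathbb T$ equals $V$. Let all $|w_k|=1$, and let $v\in V_0$ have all coordinates in $(-1/2,1/2)$. Then $u=v-Aw\in(-1,1)^N$. For every choice of signs in $x_j=\pm(1-u_j^2)^{1/2}$, the point $(w,x+iu)$ lies in $V\cap\mathbb T$. Changing a single sign and subtracting shows that $(0,\mathbf e_j)\in W$ for all $j$. Hence $(w,i(v-Aw))\in W$. The choice $v=0$ gives $(w,-iAw)\in W$, and subtraction gives $(0,iv)\in W$. The vectors $w$ and $v$ considered here span $\C^{N'}$ and $V_0$ over $\R$. Every element of $V$ has the form $(w,-iAw)+(0,x)+(0,iv)$ with $w\in\C^{N'}$, $x\in\R^N$ and $v\in V_0$. This proves the claim. Fix a basis $y_1,\ldots,y_n$ of $V$ consisting of points of $\mathbb T$.

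Choose short vectors $\zeta_{N'+1},\ldots,\zeta_R\in\R^d$ such that $\zeta_1,\ldots,\zeta_R$ are linearly independent over $\Q$, and put
\[
\gamma(t)=\big(e^{i\langle\zeta_k,t\rangle}\big)_{k=1}^R,\quad t\in\R^d .
\]
As the new vectors tend to $0$, $\gamma$ tends to $h$ uniformly on $\Delta$. For each such choice, $\gamma(\R^d)$ is dense in $\mathbb T$ by Kronecker's theorem, because no non-trivial integer combination of the $\zeta_k$ vanishes. So we can pick $t_1,\ldots,t_n\in\R^d$ with $\gamma(t_j)$ as close to $y_j$ as we wish. By Lemma~\ref{lem:stab}, these choices can be made so that $(\gamma;\gamma(t_1),\ldots,\gamma(t_n))$ is a configuration with loss greater than $K$. Its scale function is given by
\[
S(t_0,c)^\alpha=\sum_{k=1}^R|Z_k|^\alpha,\qquad Z_k=\sum_{j=0}^nc_je^{i\langle\zeta_k,t_j\rangle},\quad t_0\in\Delta .
\]

\emph{Step 3: a moving average.} Let $m_\alpha=(2\pi)^{-1}\int_0^{2\pi}|\cos\theta|^\alpha d\theta$. Choose an infinitely differentiable function $\chi$, supported in the unit ball of $\R^d$, with $m_\alpha\int|\chi|^\alpha dy=1$. For $L\ge\max\{1,|t_1|,\ldots,|t_n|\}$, put $x_k=5kL\mathbf e_1$ and
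\[
f^{L}(x)=L^{-d/\alpha}\sum_{k=1}^R\chi\Big(\frac{x-x_k}{L}\Big)\cos\langle\zeta_k,x\rangle .
\]
Let $S_L(t_0,c)=\|\sum_{j=0}^nc_jf^L(t_j-\cdot)\|$, computed in $L^\alpha(\R^d)$, for $t_0\in\Delta$ and $c\in\mathbb S^n$. The $k$-th summand of $f^L(t_j-x)$ vanishes outside the ball $|x+x_k|\le2L$, and these balls are disjoint. Substituting $x=-x_k-Ly$ in the $k$-th ball gives
\[
S_L(t_0,c)^\alpha=\sum_{k=1}^R\int_{|y|\le2}\Big|\sum_{j=0}^nc_j\,\chi(y+t_j/L)\cos\langle\zeta_k,t_j+x_k+Ly\rangle\Big|^\alpha dy .
\]
The function $\chi$ is Lipschitz, and $\big||u+v|^\alpha-|u|^\alpha\big|\le|v|^\alpha$. So replacing $\chi(y+t_j/L)$ by $\chi(y)$ causes an error $O(L^{-\alpha})$, uniformly in $t_0$ and $c$. With suitable phases $\theta_k$ that do not depend on $y$, we get
\[
S_L(t_0,c)^\alpha=\sum_{k=1}^R|Z_k|^\alpha\int|\chi(y)|^\alpha\,\big|\cos(L\langle\zeta_k,y\rangle+\theta_k)\big|^\alpha dy+O(L^{-\alpha}).
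\]
The function $|\cos|^\alpha$ is a uniform limit of trigonometric polynomials with constant term $m_\alpha$, and $\zeta_k\ne0$. By the Riemann--Lebesgue lemma, each integral therefore tends to $1$ as $L\to\infty$, uniformly in $\theta_k$. Thus $S_L\to S$ uniformly on $\Delta\times\mathbb S^n$.

Take $f=f^L$ with $L$ large. By Lemma~\ref{lem:stab}, the kernels of the moving average at $t\in\Delta$ and at $t_1,\ldots,t_n$ form a configuration with loss greater than $K$. So the sample is full-dimensional, and every continuous linear predictor has error scale greater than $K\sigma^*(t)$ at some $t\in\Delta$.

To enlarge the sample, add sites so far away that the supports of their kernels are disjoint from each other and from those belonging to $\Delta\cup\{t_1,\ldots,t_n\}$. The sample stays full-dimensional. For $t\in\Delta$, non-zero weights on the new sites only increase the error, so $\sigma^*(t)$ is unchanged and the conclusion persists.
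\end{proof}

\subsection{Proofs for the RLSL predictor}

\begin{proof}[Proof of Theorem~\ref{th:RLSL}]
Put $K=(n+1)^{1/\alpha-1/q}$.

1. If the components of $F$ are linearly dependent, then $v_\lambda=f_{t_0}$ has exactly one solution, because the sample is full-dimensional. Otherwise, the objective in \eqref{eq:RLSL} is finite and tends to infinity with $|\lambda|$, by \eqref{eq:compare}. It is strictly convex, since $q>1$ and $\lambda\mapsto v_\lambda$ is injective. So it has exactly one minimizer.

For $\alpha<2$, the law of $(X(t_0),\ldots,X(t_n))^\T$ determines its spectral measure $\Gamma$ on $\mathbb S^n$. The formula for $\Gamma$ in terms of $F$ \cite[Section~3.2]{ST94} gives $\int_EG(F)\,dm=\int_{\mathbb S^n}G\,d\Gamma$ for every continuous even function $G$ that is homogeneous of degree $\alpha$. The integrands in \eqref{eq:lewis}, in \eqref{eq:RLSL} and in $\|f_{t_0}-v_\lambda\|^\alpha$ are of this type. Hence $\Gamma$ determines the weights. For $\alpha=2$, the objective is half the variance of the error.

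2. In the dependent case the error vanishes. Otherwise, let $\lambda$ be the RLSL weights and $\lambda^*$ be LSL weights. By \eqref{eq:compare},
\[
\|f_{t_0}-v_\lambda\|\le KN_q(1,-\lambda)\le KN_q(1,-\lambda^*)\le K\|f_{t_0}-v_{\lambda^*}\|=K\sigma^*(t_0).
\]
Exactness follows from Lemma~\ref{lem:near}.

3. Consider a sequence in $\mathcal T$ converging to a point of $\mathcal T$. Let $F_k$ and $F$ be the corresponding kernel vectors, and $\lambda^k$ and $\lambda$ the RLSL weights. Then $F_k\to F$ in $L^\alpha$. By \eqref{eq:tri}, $\|\langle c,F_k\rangle\|\to\|\langle c,F\rangle\|$ uniformly in $c\in\mathbb S^n$. In particular, the constants $c_*$ of \eqref{eq:c0} stay above some $c'>0$ along the sequence. By part 2 and \eqref{eq:tri},
\[
(c')^a|\lambda^k-\lambda|^a\le\|\langle(1,-\lambda^k),F_k\rangle\|^a+\|\langle(1,-\lambda),F_k\rangle\|^a\le(K^a+1)\,\|\langle(1,-\lambda),F_k\rangle\|^a .
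\]
So $(\lambda^k)$ is bounded. If the components of $F$ are linearly dependent, the right-hand side tends to $0$, and $\lambda^k\to\lambda$.

Assume now that they are linearly independent. Then so are those of $F_k$ for large $k$. We use the following fact. Let $G(y,\theta)$ be jointly continuous and positively homogeneous of degree $\alpha$ in $y\in\R^{n+1}$, and let $\theta_k\to\theta$ be a convergent sequence of parameters. Then
\begin{equation}\label{eq:dom}
\int_EG(F_k,\theta_k)\,dm\to\int_EG(F,\theta)\,dm .
\end{equation}
Indeed, $|G(y,\theta_k)|\le C|y|^\alpha$. Every subsequence of $(F_k)$ has a further subsequence that converges almost everywhere and along which $|F_k|^\alpha$ has an integrable majorant. So \eqref{eq:dom} follows by dominated convergence. The integrands in \eqref{eq:lewis} and \eqref{eq:RLSL}, extended by $0$ at $F=0$, are of this type, with the parameters $\Sigma$ and $\lambda$.

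Let $\Sigma_k$ solve \eqref{eq:lewis} for $F_k$. By \eqref{eq:dom}, $\Phi_{F_k}(\Sigma)\to\Phi_F(\Sigma)=\Sigma$. By \eqref{eq:contr},
\[
D(\Sigma_k,\Sigma)\le(1-\alpha/2)D(\Sigma_k,\Sigma)+D(\Phi_{F_k}(\Sigma),\Sigma).
\]
Hence $\Sigma_k\to\Sigma$. Let $I_k$ and $I$ denote the objectives in \eqref{eq:RLSL} for $F_k$ and $F$. If $\lambda^k\to\mu$ along a subsequence, then \eqref{eq:dom} gives
\[
I(\mu)=\lim I_k(\lambda^k)\le\lim I_k(\lambda)=I(\lambda)
\]
along it. By uniqueness, $\mu=\lambda$. Since $(\lambda^k)$ is bounded, $\lambda^k\to\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower2}]
Let $K=(n+1)^{1/\alpha-1}$. Choose $\delta>0$ with $K\delta<(n+1)^{-2}$, and put $R=(1+\delta)/\delta$. With independent $S\alpha S$ variables $Z_0,\ldots,Z_n$ of scale $1$, define
\[
X(t)=Z_0+R\sum_{j=1}^n\max\{1-|t^{(1)}-2j|,0\}\,Z_j,\quad t\in\R^d .
\]
This field is stochastically continuous and has the form \eqref{eq:field} with the counting measure on $E=\{0,\ldots,n\}$. For $r_1,\ldots,r_n\in(0,R]$, the sites $t_0=0$ and $t_j=(2j-1+r_j/R)\mathbf e_1$ depend continuously on the $r_j$ and give
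\begin{equation}\label{eq:noise}
X(t_0)=Z_0,\qquad X(t_j)=Z_0+r_jZ_j,\quad j=1,\ldots,n .
\end{equation}
If $n\le d$, the L\'evy sheet has the same joint law at $t_0=(1,\ldots,1)^\T$ and $t_j=t_0+r_j^\alpha\mathbf e_j$. Indeed, the boxes belonging to $t_1,\ldots,t_n$ arise from the unit cube by adding disjoint slabs of volumes $r_j^\alpha$. The rest of the proof applies to both fields. The $n+1$ variables in \eqref{eq:noise} are linearly independent, so $(t_0,\ldots,t_n)\in\mathcal T$ and $\sigma^*(t_0)>0$.

For $b\in\Delta_n$, put $w_l=b^{(l)}+\delta$ for $l=0,\ldots,n$, and $\bar w=\max_lw_l\ge1/(n+1)$. Choose $r_j=w_0/w_j\in(0,R]$. A jointly continuous predictor then has weights $\lambda_1(b),\ldots,\lambda_n(b)$ that are continuous in $b$. Put $\lambda_0=1-\sum_{j=1}^n\lambda_j$. By \eqref{eq:noise}, the scale $\sigma$ of the error satisfies
\[
\sigma^\alpha=\sum_{l=0}^n|\lambda_l(b)|^\alpha\Big(\frac{w_0}{w_l}\Big)^\alpha .
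\]
Inserting unit vectors for $(\lambda_0,\ldots,\lambda_n)$ in this formula shows that $\sigma^*(t_0)\le w_0/\bar w$. Therefore
\begin{equation}\label{eq:ratio}
\Big(\frac{\sigma}{\sigma^*(t_0)}\Big)^\alpha\ge\sum_{l=0}^n|\lambda_l(b)|^\alpha\Big(\frac{\bar w}{w_l}\Big)^\alpha .
\end{equation}

Suppose that $\sigma<K\sigma^*(t_0)$ for every $b\in\Delta_n$. If $b^{(l)}=0$, then $w_l=\delta$, and \eqref{eq:ratio} gives $|\lambda_l(b)|<K\delta(n+1)<1/(n+1)$. By Lemma~\ref{lem:brouwer}, there is a $b$ at which all $\lambda_l(b)$ equal $1/(n+1)$. There the right-hand side of \eqref{eq:ratio} is at least $(n+1)^{1-\alpha}=K^\alpha$, a contradiction.
\end{proof}

\begin{thebibliography}{00}

\bibitem{Alb}
Al'brecht, P.~V., Differentiable operators of nearly best approximation, Izv. Math. 63(4): 631--647 (1999)

\bibitem{ART}
Alimov, A.~R., Ryutin, K.~S., Tsar'kov, I.~G., Existence, uniqueness, and stability of best and near-best approximations, Russian Math. Surveys 78(3): 399--442 (2023)

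\bibitem{Bim}
B\'ima, J., Nagata dimension and Lipschitz extensions into quasi-Banach spaces, arXiv:2402.03189 (2024)

\bibitem{BL}
Brown, L.~G., Lucier, B.~J., Best approximations in $L^1$ are near best in $L^p$, $p<1$, Proc. Amer. Math. Soc. 120: 97--100 (1994)

\bibitem{CS84}
Cambanis, S., Soltani, A.~R., Prediction of stable processes: spectral and moving average representations, Z. Wahrsch. Verw. Gebiete 66: 593--612 (1984)

\bibitem{Cha}
Chan, T.~M., Approximate nearest neighbor queries revisited, Discrete Comput. Geom. 20: 359--373 (1998)

\bibitem{CB85}
Cline, D.~B.~H., Brockwell, P.~J., Linear prediction of ARMA processes with infinite variance, Stochastic Process. Appl. 19: 281--296 (1985)

\bibitem{CP}
Cohen, M.~B., Peng, R., $\ell_p$ row sampling by Lewis weights, Proc. 47th ACM Symposium on Theory of Computing (2015); arXiv:1412.0588

\bibitem{DMS}
Das, A., Makogin, V., Spodarev, E., Extrapolation of stationary random fields via level sets, arXiv:2108.12481 (2021)

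\bibitem{KSS}
Karcher, W., Shmileva, E., Spodarev, E., Extrapolation of stable random fields, J. Multivariate Anal. 115: 516--536 (2013); statements are numbered as in arXiv:1107.1654

\bibitem{KKM}
Knaster, B., Kuratowski, C., Mazurkiewicz, S., Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe, Fund. Math. 14: 132--137 (1929)

\bibitem{Lew}
Lewis, D.~R., Finite dimensional subspaces of $L_p$, Studia Math. 63: 207--212 (1978)

\bibitem{MS}
Makogin, V., Spodarev, E., Prediction of random variables by excursion metric projections, arXiv:2207.00447 (2022)

\bibitem{MSS}
Makogin, V., Spodarev, E., Sukhanov, I., Extrapolation of max-stable random fields with Fr\'echet marginals, arXiv:2604.16206 (2026)

\bibitem{ST94}
Samorodnitsky, G., Taqqu, M.~S., Stable Non-Gaussian Random Processes, Chapman \& Hall (1994)

\bibitem{SZ}
Schechtman, G., Zvavitch, A., Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$, Math. Nachr. 227: 133--142 (2001)

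\bibitem{SSR}
Spodarev, E., Shmileva, E., Roth, S., Extrapolation of stationary random fields, in Schmidt, V. (ed.): Stochastic Geometry, Spatial Statistics and Random Fields, Lecture Notes in Mathematics 2120, Springer (2015); arXiv:1306.6205

\bibitem{Tho}
Thompson, A.~C., On certain contraction mappings in a partially ordered vector space, Proc. Amer. Math. Soc. 14: 438--443 (1963)

\bibitem{WY}
Woodruff, D.~P., Yasuda, T., High-dimensional geometric streaming in polynomial space, arXiv:2204.03790 (2022)

\end{thebibliography}

\end{document}
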